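# On a Short Proof of Invariance in Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about a hierarchical feature map is which symmetries of its first layer survive to the top. Bouvrie, Rosasco and Poggio showed that the neural response, with an arbitrary pooling function, inherits every invariance of its initial kernel that is compatible with the built-in translations. We give a three-sentence proof of this theorem at full strength. The proof streamlines the known induction: it uses positive definiteness once, at the first layer, and its inductive step is an equality of sets in which no kernel, template or pooling function appears. We also replace the group-theoretic verification of the theorem's hypothesis by one identity between affine maps, which covers both images and strings.

## 1 Introduction

Many models of object recognition alternate between comparing small pieces of the input with templates and pooling the results over position [7, 8, 9]. Smale et al. [10] described this process by a recursively defined feature map, the neural response. For max pooling, they proved that invariance passes from the first layer to all later ones under a commutation assumption. Bouvrie, Rosasco and Poggio [3, Theorem 1] extended the result to arbitrary pooling functions, and used semidirect products to verify the assumption. Further developments of the model appear in [5, 11].

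The simplest earlier proof we know is the induction of [10], which is extended to general pooling in [4]. It passes back and forth between feature maps and normalized kernels at every layer. Here we eliminate the kernels from the recursion. The response to an input is then a function of the *set* of responses to its pieces, and it is enough to see that this set does not change.

The earlier proof is already short, and the gain for the theorem itself is modest. We remove steps, but we do not offer a different mechanism: the induction on layers and the idea of moving a transformation past a translation are due to Smale et al. Treating a layer as a function of a set of lower-level features is standard for graph neural networks (see [2]), and Cohen and Welling [6] similarly use the fact that an operation on feature values commutes with a transformation of their argument. The larger saving is in the verification of the assumption.

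Section 2 states and proves the theorem. Section 3 shows how to check its hypothesis, and Section 4 treats images and strings. The proofs of the two propositions in those sections are in the Appendix. No result from the cited papers is used in any proof.

## 2 Invariance of the Neural Response

We begin with the model of [3], and then prove the theorem.

### 2.1 The Feature Map and the Commutation Assumption

Let $v_1\subset\cdots\subset v_n$ be patches, and let $\mathrm{Im}(v_m)$ be a space of functions on $v_m$. For $m<n$, let $H_m$ be a set of maps $v_m\to v_{m+1}$, and let $Q_m\subseteq\mathrm{Im}(v_m)$ be a set of templates carrying a measure. A transformation $r\in\mathcal R$ consists of a map $r_v:v\to v$ for each patch $v$. We drop the subscript when the domain is clear. These maps need not be invertible, and $\mathcal R$ need not be a group.

We write composition as juxtaposition and extend it to sets, so that $fH=\{f\circ h: h\in H\}$. For $f\in\mathrm{Im}(v_m)$ and $h\in H_{m-1}$, it is understood that $fr\in\mathrm{Im}(v_m)$ and $fh\in\mathrm{Im}(v_{m-1})$. For nonzero vectors in a Hilbert space, put $\cos(x,y)=\langle x,y\rangle/(\|x\|\,\|y\|)$.

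**Definition 1** (Neural Response). *Let $\widehat K_1$ be a non-negative reproducing kernel on $\mathrm{Im}(v_1)$ with $\widehat K_1(f,f)=1$. Let $\Psi:\mathcal B(\mathbb R_{++})\to\mathbb R_{++}$ be any function on the Borel sets of positive reals. For $1\le m<n$, $f,g\in\mathrm{Im}(v_{m+1})$ and $q\in Q_m$, set*

$$N_{m+1}(f)(q)=\Psi\{\widehat K_m(fh,q):h\in H_m\},\qquad \widehat K_{m+1}(f,g)=\cos\big(N_{m+1}(f),N_{m+1}(g)\big),$$

*with the cosine taken in $L^2(Q_m)$. At the first layer, $N_1(f)$ is the vector $\widehat K_1(f,\cdot)$ in the Hilbert space of $\widehat K_1$.*

As in [3], the model is taken to be well defined: the pooled sets lie in the domain of $\Psi$, and the responses have finite nonzero norm.

**Definition 2** (Invariance). *The map $N_m$ is invariant to $r$ if $N_m(fr)=N_m(f)$ for every $f\in\mathrm{Im}(v_m)$.*

**Assumption 1** (from [10]). *For every $r\in\mathcal R$ and $m<n$, we have $rH_m=H_mr$.*

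In [3] the assumption asks for a surjection $\pi:H_m\to H_m$ with $rh=\pi(h)r$. This implies the form above, since $rH_m=\pi(H_m)r=H_mr$.

### 2.2 Invariance under Arbitrary Pooling

The formula $\widehat K_m(f,g)=\cos(N_m(f),N_m(g))$ also holds for $m=1$, by the reproducing property. Definition 1 therefore reads

$$N_{m+1}(f)(q)=\Psi\big\{\cos\big(y,N_m(q)\big):y\in N_m(fH_m)\big\}.\tag{1}$$

**Theorem 1** ([3, Theorem 1]). *Let $\Psi$ be arbitrary and let Assumption 1 hold. If $\widehat K_1(f,fr)=1$ for all $r\in\mathcal R$ and $f\in\mathrm{Im}(v_1)$, then $N_m$ is invariant to every $r\in\mathcal R$, for every $m\le n$.*

*Proof.* The unit vectors $N_1(f)$ and $N_1(fr)$ have inner product $1$, so they are equal. If $N_m$ is invariant to $r$, then for every $f\in\mathrm{Im}(v_{m+1})$,

$$N_m(frH_m)=N_m(fH_mr)=N_m(fH_m).\tag{2}$$

The input enters (1) only through this set, so $N_{m+1}(fr)=N_{m+1}(f)$, which completes the induction. ∎

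For comparison, the earlier induction carries the statement $\widehat K_m(f,fr)=1$ and performs three operations at each layer:

1. It uses the equality case of the Cauchy–Schwarz inequality to obtain $\widehat K_m(fr,q)=\widehat K_m(f,q)$.
2. It fixes a template, moves $r$ past $h$ inside the pooled expression, and reindexes by $\pi$.
3. It normalizes the response to return to a statement about the next kernel.

(We describe the argument of [10] from memory, and rely on [3] for the statement that the proof in [4] extends it.) In the proof above, the first operation occurs only at the bottom layer, the second becomes (2), and the third is absent. The step never uses the form of (1), so it applies unchanged whenever $N_{m+1}(f)$ is any function of the set $N_m(fH_m)$.

**Maximum:** The choice $\Psi=\sup$ gives the result of [10].

**Averaging:** Bouvrie et al. also list the rule $N_{m+1}(f)(q)=\int\widehat K_m(fh,q)\,d\rho(h)$, for a measure $\rho$ on $H_m$. This depends on how often each value occurs, so it is not of the form $\Psi(B)$ for a fixed $\Psi$. The proof still applies if $rh=\pi(h)r$ for a map $\pi$ preserving $\rho$: replace (2) by $N_m(frh)=N_m(f\pi(h))$, take the cosine with $N_m(q)$, and integrate. For uniform weights on a finite $H_m$ the condition is automatic, because a surjection $\pi$ is then a permutation.

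Some condition on the weights is needed. Take binary strings of length three, their two windows of length two, and let $r$ be reversal. Let $\widehat K_1(f,g)$ be $1$ if $f$ and $g$ contain equally many ones, and $1/2$ otherwise. With templates $00,11$ and window weights $2/3,1/3$, we obtain $N_2(001)=(5/6,1/2)$ but $N_2(100)=(2/3,1/2)$.

## 3 An Affine Criterion for Invariance

To apply Theorem 1 one must check Assumption 1. For translations this takes a single computation.

### 3.1 Moving a Transformation Past a Translation

Let $u\subset v$ be successive nonempty patches in an abelian group $S$. Let $H=\{h_a:a\in A\}$, where $h_a(x)=x+a$ and every shift $a\in A$ is *admissible*, meaning that $u+a\subseteq v$. Suppose that

$$r_u(x)=Lx+c_u,\qquad r_v(x)=Lx+c_v,$$

with $L:S\to S$ additive. Then

$$r_v(x+a)=r_u(x)+\sigma_r(a),\qquad\text{where }\ \sigma_r(a)=La+c_v-c_u.\tag{3}$$

This includes the setting of [3, Section 3], where a group acts on $S$ and contains the translations $t_x$ as a normal subgroup. For an element $g$ of such a group, $gt_xg^{-1}=t_{Lx}$ defines an additive map $L$, and $g(x)=gt_x(0)=Lx+g(0)$. The relation $r_vt_a=t_br_u$ required there forces $r_u$ and $r_v$ to have the same $L$.

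### 3.2 Orbits of Shifts

Equation (3) turns Assumption 1 into a condition on the set of shifts alone.

**Proposition 1.** *In this setting, $rH=Hr$ if and only if $\sigma_r(A)=A$. If $r_u(u)=u$, then $\sigma_r$ takes admissible shifts to admissible shifts. If the maps $\sigma_r$, $r\in\mathcal R$, are permutations generating a group $\Sigma$, then Assumption 1 holds at this layer exactly when $A$ is a union of $\Sigma$-orbits.*

In particular, the smallest suitable set containing given shifts $\Gamma$ is the union of their orbits. This recovers [3, Proposition 1] without requiring $r_u=r_v$.

## 4 Specific Invariances

We now compute $\sigma_r$ in the two cases studied in [3].

### 4.1 Transformations of the Plane

Let $S=\mathbb R^2$, and let $\mathcal R$ be a subgroup of $O_2$ preserving the patches. Then $\sigma_r=r$, so Assumption 1 holds exactly when the shifts at each layer form a union of $\mathcal R$-orbits. For discs centered at the origin and $\mathcal R=O_2$, these orbits are circles. This gives [3, Proposition 2].

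The restriction to orthogonal maps comes from a classical fact of convex geometry (see, for example, [1, Section 2.2]).

**Proposition 2.** *Let $u\subset\mathbb R^2$ be bounded and not contained in a line. A group of affine bijections, each mapping $u$ into itself, becomes a subgroup of $O_2$ after an affine change of coordinates. If $u$ is a disc or a square centered at the origin, no change of coordinates is needed.*

This is a precise form of [3, Proposition 3]. It limits the groups to which the criterion of Section 3 applies, and does not exclude invariance arising for other reasons. For example, the kernel $\widehat K_1\equiv1$ makes every $N_m$ invariant to every transformation. The change of coordinates cannot be omitted, as elliptical patches show.

### 4.2 Reversal of Strings

Let $u=\{0,\dots,k-1\}$ and $v=\{0,\dots,\ell-1\}$, with $S=\mathbb Z$ for ordinary strings and $S=\mathbb Z/\ell\mathbb Z$ for circular ones. Reversal is given by $r_u(x)=k-1-x$ and $r_v(x)=\ell-1-x$. Hence $\sigma_r(a)=\ell-k-a$, which is an involution. By Proposition 1, the smallest suitable set containing given admissible shifts $\Gamma$ is

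$$\Gamma\cup(\ell-k-\Gamma).$$

In the circular case this is the set $\Gamma\cup\Gamma^{-1}t^{-k}$ of [3, Proposition 4], written additively. Ordinary strings need no separate argument.

## 5 Conclusion

A layer of the neural response sees only the set of responses to the pieces of its input. When $rH=Hr$ and the layer below is invariant, transforming the input leaves that set unchanged, and this proves the theorem for every pooling function. For translations, the hypothesis says only that one affine map carries the set of shifts onto itself.

## Appendix: Supplementary Proofs

*Proof of Proposition 1.* Equation (3) says that $r_vh_a$ is the map $x\mapsto r_u(x)+\sigma_r(a)$. Since $u$ is nonempty, distinct $b\in S$ give distinct maps $x\mapsto r_u(x)+b$. Thus $rH=Hr$ exactly when $\sigma_r(A)=A$. If $r_u(u)=u$ and $a$ is admissible, then (3) gives $u+\sigma_r(a)=r_v(u+a)\subseteq v$. Finally, a set is carried onto itself by every generator of a permutation group exactly when it is a union of orbits. ∎

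*Proof of Proposition 2.* Let $r(x)=Lx+c$ belong to the group. Both $r$ and $r^{-1}$ map $u$ into itself, so $r$ carries $u$ onto itself, and hence does the same for its convex hull $C$. The set $C$ is bounded and has interior. A uniform random point $X$ of $C$ therefore has a mean $\mu$ and a positive definite covariance matrix $M$.

Since $r$ has constant Jacobian, $r(X)$ is also uniform on $C$. It follows that $r(\mu)=\mu$ and $LML^{\mathsf T}=M$. In the coordinates $M^{-1/2}(x-\mu)$, which do not depend on $r$, the map $r$ is thus the orthogonal matrix $M^{-1/2}LM^{1/2}$. For a centered disc or square, $\mu=0$ and $M$ is a multiple of the identity, so $r$ is already orthogonal. ∎
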